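# UNIVERSAL KERNEL APPROXIMATION BY GRAM MATRIX AVERAGING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A deep kernel with a linear base kernel applies a positive semidefinite bilinear form to the outputs of a neural network. The universal kernel approximation theorem says that one hidden layer suffices for such kernels to approximate every continuous positive-definite kernel on a compact Euclidean set. Its usual proof combines Mercer's theorem with the universal approximation theorem. We replace Mercer's theorem with a weighted average: the value of a continuous kernel is close to any average of nearby entries of a fine Gram matrix, and that matrix is positive semidefinite by definition. No eigenfunctions, Hilbert space of features, or matrix factorization are needed. We also prove the required fact about networks, so that the complete argument takes about a page of elementary analysis.

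## 1 INTRODUCTION

A Gaussian process (GP) model depends strongly on its kernel, and deep kernel learning fits the kernel to data by passing the inputs through a neural network (Wilson et al., 2016). It is natural to ask which kernels can be reached in this way. For the "deep ensemble kernel learning" (DEKL) model, Anonymous (n.d., Thm. 1) showed that every continuous positive-definite kernel on a compact Euclidean set is a uniform limit of kernels $\Phi(x)^\top V\Phi(y)$, where $\Phi$ is a layer of neurons and $V$ is positive semidefinite. The constraint on $V$ separates this from ordinary function approximation, since a function close to a positive-definite kernel need not be positive definite.

Earlier proofs meet the constraint by first writing the target as an inner product of features. The DEKL paper takes the features from Mercer's eigenfunction expansion (Mercer, 1909), truncates, and applies the universal approximation theorem (Leshno et al., 1993; Pinkus, 1999). Okuno et al. (2018, Thm. 5.1) used this argument for a narrower class of activations, and it recurs in Zhu et al. (2025) and Lao et al. (2026). Sarkar & Panaretos (2021) establish universality of the same model for sigmoidal activations. The most economical route we know of is that of Suwandi et al. (2026, Prop. 2). They avoid Mercer's theorem by projecting the feature map of the reproducing kernel Hilbert space (RKHS) onto a finite-dimensional subspace and approximating its coordinates by polynomials. Approximating those coordinates by networks would give the DEKL theorem.

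Here we show that the target does not have to be written as an inner product at all. We sample it on a finite set, average the samples, and let the network approximate the averaging weights.

The ingredients are classical. Averaging with a partition of unity is the standard way to approximate a function on a product space by sums of products (Dieudonné, 1937). Interpolated Gram matrices are also an established computational device for GPs (Wilson & Nickisch, 2015; Maatouk & Bay, 2017). Our treatment of the activation is the smoothing argument of Leshno et al. (1993) and Pinkus (1999), with derivatives taken in several weights at once as in Mhaskar (1996); see also Park & Wojtowytsch (2022). Our contribution is to assemble these into a shorter proof of the kernel theorem.

## 2 GRAM MATRIX AVERAGING

A symmetric kernel $\kappa$ is *positive definite* if each of its Gram matrices $(\kappa(z_r,z_s))_{r,s}$ is positive semidefinite; strictly positive-definite kernels are included. The DEKL paper takes its activations from Pinkus (1999), whose Theorem 3.1 concerns continuous non-polynomial functions. We state the result in that setting and treat discontinuous activations in Remark 4.

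**Theorem 1** (Universal kernel approximation; Anonymous, n.d.). *Suppose that $\mathcal X\subset\mathbb R^D$ is compact, $\sigma:\mathbb R\to\mathbb R$ is continuous and not a polynomial, and $\kappa:\mathcal X\times\mathcal X\to\mathbb R$ is continuous, symmetric and positive definite. For every $\epsilon>0$, one can find affine functions $\beta_1,\dots,\beta_H$ and a symmetric positive semidefinite matrix $V=(v_{ij})\in\mathbb R^{H\times H}$ with*

$$\Bigg|\sum_{i,j=1}^H v_{ij}\,\sigma(\beta_i(x))\,\sigma(\beta_j(y))-\kappa(x,y)\Bigg|<\epsilon\qquad\text{for all }x,y\in\mathcal X. \tag{1}$$

The full proof is in Appendix A. It takes the Gram matrix $K$ of $\kappa$ on a fine finite subset of $\mathcal X$, and a probability vector $p(x)$ carried by the points of that subset near $x$. If a network $U\Phi(x)$ is close to $p(x)$, then

$$\kappa(x,y)\;\approx\;p(x)^\top K\,p(y)\;\approx\;\Phi(x)^\top\,(U^\top KU)\,\Phi(y),$$

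and $V=U^\top KU$ is positive semidefinite because $K$ is.

We call a finite linear combination of functions $x\mapsto\sigma(w^\top x+b)$ a *network*. The second approximation uses the following known fact.

**Lemma 2** (Leshno et al., 1993). *For $\mathcal X$ and $\sigma$ as in Thm. 1, every polynomial is a uniform limit of networks on $\mathcal X$. Consequently, so is every continuous function on $\mathcal X$.*

Any proof of Thm. 1 must establish or cite this lemma, because the theorem implies it: take $\kappa(x,y)=f(x)f(y)$ and fix $y$ with $f(y)\ne0$. We therefore prove it in Appendix A as well.

The averaging proof is simpler than the Mercer and RKHS proofs in three respects:

1. **It needs no structure theory for kernels.** Mercer's theorem on $\mathcal X$ requires a measure of full support, the spectral theorem for compact operators, and a proof of uniform convergence. The RKHS route requires the construction of that space and a projection estimate. We replace these by one application of the triangle inequality (Eq. 2), and use no result that those proofs do not already rely on.
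2. **Positivity is separate from approximation.** None of our error estimates uses positive definiteness. It enters in the last line, through its definition, for a single matrix.
3. **The functions to be approximated are explicit.** They are normalized tent functions, which depend on $\kappa$ only through its modulus of continuity. In particular, Eqs. 2–3 show that one choice of $\Phi$ and $U$ serves an entire uniformly bounded, equicontinuous family of kernels, with $V$ linear in $\kappa$.

Beyond calculus and compactness, Appendix A quotes only the Weierstrass theorem: on a compact subset of $\mathbb R^D$, every continuous real function is a uniform limit of polynomials. Even this can be removed.

**Remark 3.** *With Bernstein polynomials as the weights, the same argument proves Thm. 1 without quoting any approximation theorem (Appendix B).*

**Remark 4.** *Theorem 1 also holds if $\sigma$ is Riemann integrable on every bounded interval and does not agree almost everywhere with a polynomial (Appendix C).*

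## 3 CONCLUSION

The step from approximating functions to approximating positive-definite kernels requires only uniform continuity and the fact that $U^\top KU$ is positive semidefinite whenever $K$ is. Like the original proof, ours is qualitative and gives no bound on the width $H$. Spectral expansions remain useful when the goal is an approximation of small rank, but universality does not depend on them.

## REFERENCES

Anonymous. Deep ensemble kernel learning. Manuscript under double-blind review, n.d.

Sergei Bernstein. Démonstration du théorème de Weierstrass fondée sur le calcul des probabilités. *Communications of the Kharkov Mathematical Society*, 13:1–2, 1912.

Jean Dieudonné. Sur les fonctions continues numériques définies dans un produit de deux espaces compacts. *C. R. Acad. Sci. Paris*, 205:593–595, 1937.

Wesley Lao, Thomas Scott, Tan Bui-Thanh, Paul Laiu, and Matt Bement. Dimension bridging for 3D RANS with neural network accelerated Gaussian functional regression. *arXiv:2608.27639*, 2026.

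Moshe Leshno, Vladimir Ya. Lin, Allan Pinkus, and Shimon Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 6(6):861–867, 1993.

Hassan Maatouk and Xavier Bay. Gaussian process emulators for computer experiments with inequality constraints. *Mathematical Geosciences*, 49:557–582, 2017.

James Mercer. Functions of positive and negative type, and their connection with the theory of integral equations. *Philosophical Transactions of the Royal Society A*, 209:415–446, 1909.

Hrushikesh N. Mhaskar. Neural networks for optimal approximation of smooth and analytic functions. *Neural Computation*, 8(1):164–177, 1996.

Akifumi Okuno, Tetsuya Hada, and Hidetoshi Shimodaira. A probabilistic framework for multi-view feature learning with many-to-many associations via neural networks. In *International Conference on Machine Learning*, 2018.

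Josiah Park and Stephan Wojtowytsch. Qualitative neural network approximation over $\mathbb R$ and $\mathbb C$: Elementary proofs for analytic and polynomial activation. *arXiv:2203.13410*, 2022.

Allan Pinkus. Approximation theory of the MLP model in neural networks. *Acta Numerica*, 8:143–195, 1999.

Soham Sarkar and Victor M. Panaretos. CovNet: Covariance networks for functional data on multidimensional domains. *arXiv:2104.05021*, 2021.

Richard Cornelius Suwandi, Feng Yin, and Kevin Murphy. Kernel autoresearch for open-ended model discovery. *arXiv:2610.10394*, 2026.

Andrew Gordon Wilson and Hannes Nickisch. Kernel interpolation for scalable structured Gaussian processes (KISS-GP). In *International Conference on Machine Learning*, 2015.

Andrew Gordon Wilson, Zhiting Hu, Ruslan Salakhutdinov, and Eric P. Xing. Deep kernel learning. In *Artificial Intelligence and Statistics*, pp. 370–378, 2016.

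Yunqin Zhu, Henry Shaowu Yuchi, and Yao Xie. Scalable deep basis kernel Gaussian processes. *arXiv:2505.18526*, 2025.

## A PROOF OF THE KERNEL APPROXIMATION THEOREM

*Proof of Thm. 1.* By uniform continuity, there is a $\delta>0$ such that $\kappa$ changes by less than $\epsilon/2$ when each argument moves by less than $\delta$. Cover $\mathcal X$ by open balls of radius $\delta$ with centers $z_1,\dots,z_R\in\mathcal X$. Writing $t_+=\max(t,0)$, set

$$K_{rs}=\kappa(z_r,z_s),\qquad p_r(x)=\frac{(\delta-\|x-z_r\|)_+}{\sum_{s}(\delta-\|x-z_s\|)_+}.$$

On $\mathcal X$, the $p_r$ are continuous, are nonnegative, and sum to one. Also $p_r(x)=0$ unless $\|x-z_r\|<\delta$. Hence

$$\big|p(x)^\top Kp(y)-\kappa(x,y)\big|\le\sum_{r,s}p_r(x)\,p_s(y)\,\big|\kappa(z_r,z_s)-\kappa(x,y)\big|<\frac\epsilon2. \tag{2}$$

Given $\eta>0$, Lemma 2 provides networks $\psi_1,\dots,\psi_R$ with $\sum_r|\psi_r-p_r|\le\eta$ on $\mathcal X$. Let $B=\max|\kappa|$. Expanding $\psi=p+(\psi-p)$ in both arguments gives

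$$\big|\psi(x)^\top K\psi(y)-p(x)^\top Kp(y)\big|\le B(2\eta+\eta^2), \tag{3}$$

which is less than $\epsilon/2$ for small $\eta$.

List all the neurons of these networks as $\Phi=(\sigma\circ\beta_1,\dots,\sigma\circ\beta_H)^\top$, so that $\psi=U\Phi$ for some $U\in\mathbb R^{R\times H}$. Then Eqs. 2–3 give Eq. 1 with $V=U^\top KU$. This matrix is symmetric and positive semidefinite because the Gram matrix $K$ is. □

*Proof of Lemma 2.* Let $\mathcal M$ be the set of uniform limits of networks on $\mathcal X$. It is a linear space, closed under uniform limits. Fix a smooth probability density $\rho$ supported in $[-1,1]$, and put

$$g_n(t)=\int\sigma(t-s/n)\,\rho(s)\,ds=n\int\sigma(u)\,\rho(n(t-u))\,du .$$

The first form shows that $g_n\to\sigma$ pointwise, and the second that $g_n$ is smooth.

Fix $n$, cut $[-1,1]$ into intervals $I_j$ of equal length $h$, and pick $s_j\in I_j$. Since $\sigma$ is uniformly continuous on bounded intervals,

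$$\sum_j\sigma(t-s_j/n)\int_{I_j}\rho\;\longrightarrow\;g_n(t)\qquad\text{as }h\to0, \tag{4}$$

uniformly for bounded $t$. At $t=w^\top x+b$ the left side is a network. So $x\mapsto g_n(w^\top x+b)$ lies in $\mathcal M$ for all $w$ and $b$.

If $F(w,x)$ is smooth on $\mathbb R^D\times\mathbb R^D$ and $F(w,\cdot)\in\mathcal M$ for all $w$, then each $\partial F/\partial w_d$ has the same two properties. Indeed, the difference quotients in $w_d$ lie in $\mathcal M$, and they converge uniformly on the compact set $\mathcal X$ by the mean value theorem. Thus, for any monomial $x^\alpha$ of degree $k$, the space $\mathcal M$ contains

$$\partial_w^\alpha\,g_n(w^\top x+b)\big|_{w=0}=g_n^{(k)}(b)\,x^\alpha .$$

The coefficient $g_n^{(k)}(b)$ is nonzero for some $n$ and $b$. Otherwise every $g_n$ would be a polynomial of degree less than $k$ (zero if $k=0$), and by Lagrange interpolation at $k$ fixed points, so would their pointwise limit $\sigma$. Hence $\mathcal M$ contains every monomial, and so every polynomial. By the Weierstrass theorem, it contains every continuous function. □

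## B POLYNOMIAL WEIGHTS

We prove Remark 3 using the weights and variance estimate of Bernstein (1912). After an invertible affine change of coordinates, we may assume $\mathcal X\subset[0,1]^D$. Choose $\delta$ and $B$ as in Appendix A. For $r\in\{0,\dots,m\}^D$, let $z_r$ be a point of $\mathcal X$ nearest to $r/m$, and set

$$K_{rs}=\kappa(z_r,z_s),\qquad p_r(x)=\prod_{d=1}^D\binom{m}{r_d}x_d^{r_d}(1-x_d)^{m-r_d}.$$

The points $z_r$ may repeat, which does not affect the positive semidefiniteness of $K$.

For $x\in\mathcal X$, the vector $p(x)$ is the joint law of independent binomial variables with means $mx_d$ and variances at most $m/4$. The choice of $z_r$ gives $\|z_r-x\|\le2\|r/m-x\|$, so

$$\sum_r p_r(x)\,\|z_r-x\|^2\le \frac Dm .$$

The indices with $\|z_r-x\|\ge\delta$ therefore have total weight at most $D/(m\delta^2)$, and likewise for $y$. Bounding $|\kappa(z_r,z_s)-\kappa(x,y)|$ by $2B$ for pairs that involve such an index, we obtain in place of Eq. 2

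$$\big|p(x)^\top Kp(y)-\kappa(x,y)\big|\le\frac\epsilon2+\frac{4BD}{m\delta^2}.$$

Take $m$ so large that the last term is below $\epsilon/4$. Then finish as in Appendix A, with $\eta$ so small that the bound in Eq. 3 is below $\epsilon/4$. Since the $p_r$ are polynomials, only the first assertion of Lemma 2 is used, and its proof does not involve the Weierstrass theorem. □

## C DISCONTINUOUS ACTIVATIONS

We prove Remark 4. For function approximation, activations of this kind are treated in Pinkus (1999). Networks are still bounded on $\mathcal X$, and the proof of Thm. 1 does not need them to be continuous. It therefore suffices to revisit the two uses of continuity in the proof of Lemma 2.

The first use is Eq. 4. For $|t|\le T$, the error there is at most

$$n\|\rho\|_\infty\sum_j\frac hn\,\operatorname{osc}\big(\sigma;\ t-I_j/n\big),$$

where $\operatorname{osc}$ denotes supremum minus infimum. The intervals $t-I_j/n$ extend to a partition of $[-T-1,T+1]$ of mesh $h/n$. The sum is at most the difference between the upper and lower Darboux sums of $\sigma$ for this partition. By Riemann integrability, that difference tends to zero with the mesh, uniformly over partitions. So Eq. 4 still holds uniformly for $|t|\le T$.

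The second use is the convergence $g_n\to\sigma$. This holds at each continuity point of $\sigma$, and a Riemann integrable function is continuous almost everywhere. If every $g_n$ were a polynomial of degree less than $k$, interpolation at $k$ continuity points would show that the $g_n$ converge everywhere to a polynomial. That polynomial would equal $\sigma$ almost everywhere, contrary to assumption. □

The words "almost everywhere" cannot be dropped from Remark 4. If $\sigma$ is the indicator of $\{0\}$, every network on $[0,1]$ is constant outside a finite set. Taking $y=1$ then shows that Eq. 1 fails for $\kappa(x,y)=xy$ and $\epsilon=1/4$.
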